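# STRINGS, MONOTONE FITS AND LOCAL EXTREMES: A SHORT PROOF OF A THEOREM OF DAVIES AND KOVAC

Claude

*Autonomous unpublished manuscript*

Davies and Kovac (2001) determined the asymptotic behavior of the taut string for independent, identically distributed sub-Gaussian errors and a smooth regression function whose only critical points are finitely many nondegenerate interior extremes. We prove their theorem by writing the string down. With probability tending to one its derivative is a piecewise monotone least squares fit from which the same area has been cut at every peak and trough. The argument covers all tube radii which tend to zero more slowly than $(\log n/n)^{3/5}$. In one of the five assertions we evaluate the second derivative at the extreme point. The printed version of that assertion follows in every case in which it is true.

Section 1 gives the assumptions and reviews earlier work. The construction and the theorems are in Section 2. Section 3 compares the two proofs and Section 4 concludes. Section 5 contains the proofs. The Appendix deals with two fine points of the original statement, one of which is a tie that can occur for noiseless data.

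## 1. Introduction.

**1.1. *The problem.*** The taut string is the shortest path through a tube around the integrated data, and its derivative serves as a regression function. The central result about it is Theorem 6 of Davies and Kovac (2001). That theorem gives the position and length of the intervals on which the derivative has its local extremes, the spacing of the knots, and rates of convergence on and off those intervals.

The original proof starts from the string and works out what it must look like. We start from a simpler function, whose properties are easy to read off, and check that it is the derivative of the string.

**1.2. *Test beds.*** The data are

$$Y_j=f(j/n)+\varepsilon_j,\qquad j=1,\dots,n,$$

and we assume the following throughout.

(F) $f$ is continuously differentiable on $[0,1]$. Its derivative vanishes exactly at $k\ge0$ points $0<t_1<\dots<t_k<1$. At each of these the second derivative exists and $a_i=|f''(t_i)|>0$.

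(E) The $\varepsilon_j$ are independent and identically distributed, and $\mathbf E\exp(\theta\varepsilon_1)\le\exp(c\theta^2)$ for some $c>0$ and all real $\theta$.

These are the hypotheses of Davies and Kovac, less their requirement that $f''$ exist everywhere and be bounded. We put $t_0=0$, $t_{k+1}=1$ and $\rho_n=(\log n)/n$. The intervals $[t_i,t_{i+1}]$ are called *stretches*. The function $f$ is alternately increasing and decreasing on them.

**1.3. *Previous work.*** The ingredients of our proof are known. Monotone least squares fits are slopes of convex minorants [Barlow, Bartholomew, Bremner and Brunk (1972)]. Strings made of a convex part, a straight part and a concave part appear in Hartigan and Hartigan (1985). Mammen and van de Geer (1997) related the string to total variation penalties and to monotone regression, and in their discussion of Davies and Kovac (2001) they liken it to moving earth from hills to valleys. Dümbgen and Kovac (2009) give the optimality condition which we reprove in (5.7). They also show that the fit agrees with a monotone regression on its own monotone sections.

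The construction closest to ours is that of Fang and Meinshausen (2012). They show that a total variation penalty, added to an isotonic constraint, truncates the isotonic fit at levels determined by an area. For related exact solutions in image processing see Strong and Chan (2003). Building a candidate from the unknown signal and then checking its optimality is the witness method familiar from the lasso [Wainwright (2009)]. Our Lemma 1 is the standard local averaging argument for monotone regression [see Dümbgen and Kovac (2009); Yang and Barber (2019)], and its part (ii) is a bound of the kind introduced by Kiefer and Wolfowitz (1976).

We know of no proof of the complete theorem other than the original one. Davies and Kovac (2004) state an analogue for densities and refer back for its proof. Chatterjee (2024) obtains pointwise error bounds from a min-max formula for total variation denoising. Ghoshal, Goswami and Chatterjee (2026) combine that formula with an oracle comparison to find limit distributions for piecewise constant signals.

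## 2. The taut string.

**2.1. *Strings and bounds.*** Let $Y$ be the step function equal to $Y_j$ on $((j-1)/n,j/n]$, and let $Y^\circ(t)=\int_0^tY$. The tube of radius $\lambda=\lambda_n$ has upper bound $Y^\circ+\lambda$ and lower bound $Y^\circ-\lambda$. Given its two end values, the *string* is the shortest function in the tube which is linear between the design points $j/n$, $0\le j\le n$. Its *knots* are the design points at which it touches a bound.

Derivatives of piecewise linear functions are taken from the left. An *extreme interval* of a step function is a maximal interval of constancy with two neighbors, both lower or both higher.

Each end of the string may be attached to either bound, which gives four strings. As in Section 3.4 of Davies and Kovac (2001), $S_n^\circ$ is the one whose derivative $S_n$ has the fewest extreme intervals. If the errors have positive variance, ties may be broken in any way. If the errors vanish identically, we attach each end to the upper bound when $f$ increases there and to the lower bound otherwise. This choice is minimal for large $n$, and the Appendix shows that some convention is needed.

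**2.2. *Cutting a monotone fit.*** On each increasing stretch let $g^\circ$ be the greatest convex minorant of the restriction of $Y^\circ$. On each decreasing stretch let it be the least concave majorant. The pieces join up, since $g^\circ(t_i)=Y^\circ(t_i)$. The derivative $g$ of $g^\circ$ is the monotone fit one would use if the $t_i$ were known.

If $t_i$ is a local maximum of $f$, define the level $v_i$ and the set $I_i$ by

$$\int_{t_{i-1}}^{t_{i+1}}(g-v_i)_+=2\lambda,\qquad I_i=\{t\in(t_{i-1},t_{i+1}]:g(t)\ge v_i\}.\tag{2.1}$$

At a local minimum use $(v_i-g)_+$ and $g(t)\le v_i$ instead. When $I_1,\dots,I_k$ are disjoint, the *cut fit* is

$$P=v_i\ \text{ on } I_i,\qquad P=g\ \text{ elsewhere}.\tag{2.2}$$

**2.3. *Behavior on test beds.*** We suppose that

$$\lambda_n\to0,\qquad \lambda_n/\rho_n^{3/5}\to\infty.\tag{2.3}$$

**THEOREM 1.** *Assume* (F), (E) *and* (2.3). *With probability tending to one, $S_n=P$ and the extreme intervals of $S_n$ are exactly $I_1,\dots,I_k$.*

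**THEOREM 2.** *Assume* (F), (E) *and* (2.3). *There is a constant $A$, depending only on $f$ and $c$, such that for each $\delta>0$ the following holds with probability tending to one. The function $S_n$ has exactly $k$ extreme intervals $I_1,\dots,I_k$, and:*

(a) *$t_i\in I_i$ for $1\le i\le k$.*

(b) *For $1\le i\le k$,*
$$1-\delta\le\frac{a_i^{1/3}|I_i|}{(24\lambda_n)^{1/3}}\le1+\delta.$$

(c) *Any two successive knots $x<x'$ on the same bound satisfy*
$$(x'-x)\,|f'(x)|^{2/3}\le A\rho_n^{1/3}.$$

(d) *For all $t\in[A\rho_n^{1/3},1-A\rho_n^{1/3}]\setminus\bigcup_iI_i$,*
$$|f(t)-S_n(t)|\le A|f'(t)|^{1/3}\rho_n^{1/3}.$$

(e) *For $1\le i\le k$,*
$$\sup_{t\in I_i}|f(t)-S_n(t)|\le\frac{1+\delta}{2}\,a_i^{1/3}(3\lambda_n)^{2/3}.$$

The choice $\lambda_n=C/\sqrt n$ gives parts (a) to (e) of Theorem 6 of Davies and Kovac (2001). They let first $n$ and then $C$ tend to infinity, whereas here every fixed $C>0$ will do.

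Their (e) is printed with an unspecified constant and with $|f''(t)|$ in place of $a_i$. It follows from ours if $|f''|$ is bounded away from zero near each $t_i$, for example if $f''$ is continuous there. In all other cases the printed version is false, as shown in the Appendix.

## 3. Comparison with the original proof.

Davies and Kovac first establish the shape of the string in two preliminary theorems, using weak convergence to Brownian motion and the fact that the string minimizes the number of local extremes in the tube. They then characterize the ends of an extreme interval by two random maximization problems and combine the first order conditions. Parts (c), (d) and (e) each call for a further expansion.

The proof below shares with theirs a bound on the increments of the noise and the use of convex minorants. It needs neither preliminary theorem, no weak convergence, no general minimality property and no analysis of the maximization problems. The saving comes from taking the minorants over fixed stretches, so that they do not depend on the tube. One inequality, (5.3), then gives (c) and (d), and the area of a parabolic segment gives (a), (b) and (e). The cut fit has the right number of local extremes by construction.

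## 4. Conclusion.

Under (F), (E) and (2.3), and with probability tending to one, the string coincides outside its extreme intervals with the monotone fit based on the true stretches. The radius decides only how much is cut off at the extremes. We have treated tubes of constant radius and make no claim about local squeezing.

## 5. Proofs.

**5.1. *The noise.*** Put $\eta=7\sqrt{c\rho_n}$ and let $\Omega_n$ be the event that

$$\Big|\int_I(Y-f)\Big|\le\eta\sqrt{|I|}\qquad\text{for all intervals } I\subset[0,1].\tag{5.1}$$

Then $\mathbf P(\Omega_n)\to1$. Indeed, by Chernoff's bound a sum of $m$ errors exceeds $\sqrt{12cm\log n}$ in absolute value with probability at most $2n^{-3}$. So with probability at least $1-2/n$ the integral of the error step function is bounded in absolute value by $\sqrt{12c\rho_n|I|}$ on every interval $I$ whose ends are design points. The same bound follows for subintervals of a single cell. Any interval splits into at most three intervals of these kinds, which gives the bound $6\sqrt{c\rho_n|I|}$. Discretizing $f$ adds only $O(|I|/n)$.

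From now on we work on $\Omega_n$ with $n$ large. All $O$ and $o$ terms are uniform over $\Omega_n$. Condition (2.3) says that $\lambda\to0$ and $\eta^{6/5}=o(\lambda)$.

Let $d(t)=\min\{1,|t-t_1|,\dots,|t-t_k|\}$, a function with Lipschitz constant one. By (F) the ratio $|f'|/d$ extends to a positive continuous function on $[0,1]$. Hence for some constant $M$,

$$d(t)/M\le|f'(t)|\le Md(t).\tag{5.2}$$

We treat increasing stretches and local maxima. The other cases follow on changing signs.

**5.2. *The monotone fit.*** A *block* is a subinterval of a stretch on which $g^\circ$ is linear and at both ends of which $g^\circ=Y^\circ$. Inside a stretch $g$ jumps only at design points where $g^\circ=Y^\circ$, so each stretch is a union of blocks.

**LEMMA 1.** *The following hold with constants depending only on $f$.*

(i) *A block $B$ satisfies $|B|^{3/2}\max_Bd=O(\eta)$.*

(ii) *$\sup|g^\circ-Y^\circ|=O(\eta^{6/5})$.*

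(iii) *For a suitable constant $A_0$, we have $|g(t)-f(t)|=O(\eta^{2/3}d(t)^{1/3})$ whenever $d(t)\ge\eta^{2/5}$ and $A_0\eta^{2/3}\le t\le1-A_0\eta^{2/3}$.*

*Proof.* Let $[x,x']$ be a block of length $h$ in an increasing stretch $J$, and let $b$ be the slope of $g^\circ$ on it. The line extending this piece of $g^\circ$ lies below $Y^\circ$ on $J$ and meets it at $x$ and $x'$. So $b$ is at least the mean of $Y$ over any $[u,x']\subset J$ and at most its mean over any $[x,u']\subset J$. By (5.1) and the monotonicity of $f$,

$$f(u)-\frac{\eta}{\sqrt{x'-u}}\ \le\ b\ \le\ f(u')+\frac{\eta}{\sqrt{u'-x}}\qquad(u,u'\in J,\ u<x',\ u'>x).\tag{5.3}$$

(i) Take $u=x'-h/3$ and $u'=x+h/3$. The mean value theorem gives $h^{3/2}f'(\xi)=O(\eta)$ for some $\xi$ in the middle third of the block. There $d(\xi)\ge h/3$, so $d\le3d(\xi)$ on the whole block. With (5.2) this proves (i), and it also shows that $h=O(\eta^{2/5})$.

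(ii) Take $u=x$. For $t$ in the block, (5.1), (5.2) and (i) give

$$0\le Y^\circ(t)-g^\circ(t)=\int_x^t(Y-b)\le h\big(f(x')-f(x)\big)+2\eta\sqrt h=O(\eta\sqrt h)=O(\eta^{6/5}).$$

(iii) Put $\ell=(\eta/d(t))^{2/3}$. Then $\ell\le d(t)$, so $d\le2d(t)$ within distance $\ell$ of $t$. If $t<\ell$, then $d(0)\le2d(t)$ and hence $t<(2\eta/d(0))^{2/3}$, which a suitable $A_0$ excludes. The same applies at the right end. Thus $[t-\ell,t+\ell]$ lies in one stretch. Apply (5.3) to a block with $x<t\le x'$, taking $u=t-\ell$ and $u'=t+\ell$. This gives

$$|g(t)-f(t)|\le2M\ell\,d(t)+\eta/\sqrt\ell=(2M+1)\,\eta^{2/3}d(t)^{1/3}.\qquad\square$$

**5.3. *The cuts.*** Put $r_i=(3\lambda/a_i)^{1/3}$.

**LEMMA 2.** *The set $I_i$ is an interval with endpoints $t_i\pm(1+o(1))r_i$. The area cut off on each side of $t_i$ is $(1+o(1))\lambda$. At a local maximum $v_i=f(t_i)-(\frac12+o(1))a_ir_i^2$, and at a local minimum the sign is reversed.*

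*Proof.* Write $r=r_i$ and $q(w)=f(t_i)-a_ir^2w^2/2$. Taylor's theorem gives $f(t_i+rw)=q(w)+o(r^2)$, uniformly for bounded $w$. Since $\eta^{2/5}=o(r)$, Lemma 1(iii) gives

$$g(t_i+rw)=q(w)+o(r^2)\qquad\text{for each fixed } w\ne0.\tag{5.4}$$

By Lemma 1(ii) and (5.1), the integral of $g-f$ over any interval of length $O(r)$ is $O(\eta^{6/5}+\eta\sqrt r)=o(\lambda)$.

Fix $w>0$. The function $g$ is nondecreasing on $(t_{i-1},t_i]$ and nonincreasing on $(t_i,t_{i+1}]$. So by (5.4), applied on either side of $\pm w$, the part of $(t_{i-1},t_{i+1}]$ where $g\ge q(w)$ is an interval with endpoints $t_i\pm(w+o(1))r$. Replacing $g$ by $f$ in the integral, the area between $g$ and the level $q(w)$ over this interval is, on each side of $t_i$,

$$r\int_0^w\big(q(s)-q(w)\big)\,ds+o(\lambda)=\tfrac13a_ir^3w^3+o(\lambda)=(w^3+o(1))\lambda.\tag{5.5}$$

Comparison with (2.1) shows that $q(1+\delta)<v_i<q(1-\delta)$ for each fixed $\delta\in(0,1)$ and large $n$. The set $I_i$ and its two areas therefore lie between those belonging to $w=1-\delta$ and $w=1+\delta$. As $\delta$ is arbitrary, the lemma follows. $\square$

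**5.4. *Proof of Theorem* 1.** We may suppose that $f$ is initially increasing. By Lemma 2 the $I_i$ are shrinking neighborhoods of the $t_i$, so $P$ is defined. On each stretch it is a truncation of $g$, and so is monotone in the same direction as $f$. Its extreme intervals are therefore exactly $I_1,\dots,I_k$. Put $P^\circ(t)=\lambda+\int_0^tP$.

*The function $P^\circ$ lies in the tube.* The difference $D=P^\circ-g^\circ$ starts at $\lambda$ and changes only on the $I_i$. By (2.1) it falls monotonically from $\lambda$ to $-\lambda$ across a maximum and rises monotonically back across a minimum. Lemma 2 gives $D(t_i)=o(\lambda)$ for $1\le i\le k$. Together with Lemma 1(ii) this shows that on an increasing stretch

$$-o(\lambda)\le D\le\lambda,\qquad-o(\lambda)\le g^\circ-Y^\circ\le0.$$

Adding, we obtain on such a stretch

$$-\lambda<P^\circ-Y^\circ\le\lambda,\quad\text{with equality if and only if } D=\lambda\text{ and } g^\circ=Y^\circ.\tag{5.6}$$

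The mirror image holds on decreasing stretches.

*It is taut.* In an increasing stretch, a jump of $P$ is a jump of $g$ which is not interior to any $I_i$. It therefore occurs at a design point where $g^\circ=Y^\circ$ and $D=\lambda$. So $P$ jumps upwards only where $P^\circ$ is on the upper bound, and likewise downwards only where $P^\circ$ is on the lower bound.

Let $T^\circ$ be another piecewise linear function in the tube with the same end values, and let $T$ be its derivative. With $\phi(s)=\sqrt{1+s^2}$, strict convexity and summation by parts give

$$\int_0^1\big(\phi(T)-\phi(P)\big)>\int_0^1\phi'(P)(T-P)=\sum_x\big(P^\circ(x)-T^\circ(x)\big)\big(\phi'(P(x+))-\phi'(P(x))\big)\ge0.\tag{5.7}$$

The sum runs over the jumps of $P$, and each term is nonnegative by what was just shown. Hence $P^\circ$ is the string with its end values. Its ends are attached as in the convention of Section 2.1, so it is one of the four strings.

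*It is the one selected.* Let $T^\circ$ be any of the four, and fix $\gamma>0$. Choose fixed closed intervals $U_0<\dots<U_{k+1}$ of positive length in $(0,1)$, close to $t_0,\dots,t_{k+1}$. Do this so that the means of $f$ over them go strictly up and down in turn, and the first is less than $f(0)+\gamma$.

By (5.1) and the tube condition, the means of $T$ over the $U_i$ differ from those of $f$ by $o(1)$. In each $U_i$ pick a point $p_i$ where $T$ is at most its mean ($i$ even) or at least its mean ($i$ odd). The values $T(p_i)$ go strictly up and down in turn, so $T$ has at least $k$ extreme intervals. Thus $P^\circ$ is minimal among the four, which settles the noiseless case.

Now let the errors have positive variance, and suppose that $T^\circ$ starts on the lower bound. Then $T^\circ(m/n)-T^\circ(0)\ge Y^\circ(m/n)$. For fixed $m$ and large $n$ it follows that $T\ge f(0)+\bar\varepsilon_m$ somewhere in $(0,m/n]$, where $\bar\varepsilon_m$ is the mean of the first $m$ errors. Fix $N$. Since $T(p_0)<f(0)+\gamma$, on the event

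$$\max_{m\le N}\bar\varepsilon_m>\gamma\tag{5.8}$$

the alternating sequence extends by one point to the left, and $T$ has at least $k+1$ extreme intervals.

The probability of (5.8) does not depend on $n$. It tends to one as $N\to\infty$ and $\gamma\to0$, because a random walk whose steps have mean zero and finite positive variance almost surely takes a positive value (for instance by the law of the iterated logarithm). The same argument applies at the right end. So with probability tending to one each of the other three strings has more than $k$ extreme intervals, and $S_n=P$. $\square$

**5.5. *Proof of Theorem* 2.** By Theorem 1 we may assume that $S_n^\circ=P^\circ$.

*Proof of* (a) *and* (b). These are contained in Lemma 2, since $2r_i=(24\lambda/a_i)^{1/3}$.

*Proof of* (c). By (5.6), increasing stretches carry only upper knots and decreasing stretches only lower knots. The endpoints of the $I_i$ are knots, so two successive upper knots $x<x'$ lie in the same increasing stretch. There the set $\{D=\lambda\}$ is an interval, and by (5.6) it contains $x$ and $x'$, at both of which $g^\circ=Y^\circ$. A jump of $g$ between them would be a further knot. Hence $[x,x']$ is a block, and Lemma 1(i) and (5.2) give

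$$(x'-x)|f'(x)|^{2/3}=O(\eta^{2/3})=O(\rho_n^{1/3}).$$

*Proof of* (d). Outside the $I_i$ we have $S_n=g$, and $d\ge\eta^{2/5}$ by Lemma 2. Apply Lemma 1(iii) and (5.2).

*Proof of* (e). By Lemma 2 and Taylor's theorem, the values of $f$ on $I_i$ lie between $f(t_i)$ and $v_i+o(r_i^2)$. Hence

$$\sup_{I_i}|f-v_i|=\big(\tfrac12+o(1)\big)a_ir_i^2=\big(\tfrac12+o(1)\big)a_i^{1/3}(3\lambda)^{2/3}.\qquad\square$$

## APPENDIX

**The printed form of (e).** Davies and Kovac bound the supremum of $|f(t)-S_n(t)|/|f''(t)|^{1/3}$ over the extreme intervals. These intervals shrink to the $t_i$. So if $|f''|$ is bounded away from zero near each $t_i$, their bound follows from Theorem 2(e).

Otherwise there are points $s_m$ tending to some $t_i$ with $f''(s_m)\to0$. By Theorem 1 and Lemma 2, with probability tending to one,

$$\lim_{m\to\infty}|f(s_m)-S_n(s_m)|=|f(t_i)-v_i|>0,$$

and the supremum is infinite. Their hypotheses allow this. An example is $f'(\frac12+u)=-u+u^2\sin(1/u)$, for which $f''$ is bounded, equals $-1$ at $u=0$ and vanishes whenever $1/u$ is an odd multiple of $\pi$.

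**Noiseless data.** Take $f(t)=t$, $\varepsilon_j=0$ and $\lambda=C/\sqrt n$. Attach the string to the lower bound at $0$ and to the upper bound at $1$. By the argument of (5.7) its derivative is $\max(Y,v)$, where $\int_0^1(v-Y)_+=2\lambda$ and so $v\sim2\sqrt\lambda$. This function has no extreme interval and therefore ties with $P$. Its error at $t=A\rho_n^{1/3}$ is of order $n^{-1/4}$, so (d) fails for it. This is the reason for the convention in Section 2.1.
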